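\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Realizing Schr\"odinger bridges as continuous normalizing flows:\\ a rectifiability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based solvers for the Schr\"odinger bridge problem (SBP) replace the optimal diffusion by an ODE with the same time marginals. The velocity of this ODE can be singular at the initial time, so the data need not determine a flow. We study this question for the Brownian reference on $\R^d$, $d\ge2$, assuming only that the two marginals have all exponential moments. We prove that if the data give no mass to $(d-1)$-rectifiable sets, then the bridge is a continuous normalizing flow, for every noise level and every target. For data absolutely continuous with respect to $(d-1)$-dimensional Hausdorff measure, this condition is also necessary. The criterion follows from two finer results. For $1\le j\le d-1$, the data points from which the flow branches in at least $j$ dimensions form a $(d-j)$-rectifiable set, up to a set of zero data mass. Conversely, where the data have a density on an $n$-rectifiable set, $1\le n\le d$, the trajectories leaving a typical point form a standard Gaussian space of dimension $d-n$. When both marginals have Lebesgue densities, the likelihood formula of continuous normalizing flows holds without any regularity of these densities.
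\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Schr\"odinger bridge; continuous normalizing flows; probability flow; rectifiability\\
\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 28A75; 34A12; 68T07}

\section{Introduction}\label{sec:intro}

A generative model can connect two probability distributions by a random process or by a deterministic map. The Schr\"odinger bridge problem (SBP) selects a canonical process. Given $\rho_0$ and $\rho_1$ on $\R^d$, it asks for the solution of
\begin{equation}\label{eq:sbp}
\min_u\ \E\Big[\frac12\int_0^T|u(X_t,t)|^2dt\Big],\qquad dX_t=u(X_t,t)\,dt+\sqrt2\sigma\,dW_t,\quad X_0\sim\rho_0,\ X_T\sim\rho_1;
\end{equation}
see \cite{Leo}. A continuous normalizing flow (CNF) \cite{Chen} is instead an invertible map generated by an ODE, and it assigns to each data point a latent code and a likelihood.

Jing, Li and Zhang \cite{JLZ} proposed to solve the SBP with a CNF. The law $\rho(\cdot,t)$ of the optimal process satisfies the continuity equation with the \emph{hypothetical velocity field}
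\begin{equation}\label{eq:f}
f=u-\sigma^2\nabla\log\rho ,
\end{equation}
which is Nelson's current velocity \cite{Nel}. Their method starts one trajectory at each data point and follows
\begin{equation}\label{eq:ode}
\partial_tz(x,t)=f(z(x,t),t),\qquad z(x,0)=x .
\end{equation}
The same ODE appears in the solvers of \cite{Tong,CHL}, and the probability flow of a diffusion model \cite{Song} is a special case. Their $\Gamma$-convergence analysis concerns densities and momenta. It leaves open whether the bridge is represented by a flow of the form \eqref{eq:ode} at all.

This is not automatic. The field $f$ is smooth for $0<t<T$, but $\nabla f$ can be of order $1/t$, and many trajectories can leave the same data point. When the data are a Dirac mass, all of them do. For optimal transport the corresponding question has a classical answer. The optimal plan is a map if $\rho_0$ has a density \cite{Bre}, and more generally if $\rho_0$ gives no mass to Lipschitz hypersurfaces \cite{GM}; see \cite{Gig} for the sharp condition. The reason is that the singular set of a convex function is rectifiable \cite{AAC}.

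For probability flows, the existing results that we know of assume regularity or treat particular geometries. Flows up to the data are constructed under log-concavity or related conditions on the density in \cite{KM,Dai,IS}. Cont \cite{C1,C2} studies the well-posedness of the probability flow ODE, and shows that for data on a sphere it does not remain a regular invertible flow at the data endpoint. Wan et al.\ \cite{Wan} prove that trajectories converge to the data under geometric assumptions on the support. It is also known that near a smooth data manifold the score points in the normal directions \cite{Sta}.

In this work we prove a theorem of Brenier type for the flow of the Schr\"odinger bridge. Let $d\ge2$, and let both marginals have all exponential moments. We attach to $\rho_0$-almost every point $x$ an integer $k(x)$, the number of dimensions in which the flow branches at $x$. The bridge is a CNF exactly when $k=0$ almost everywhere. Our results are the following.
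\begin{itemize}
\item For $1\le n\le d-1$, the set $\{k\ge d-n\}$ is $n$-rectifiable up to a $\rho_0$-null set (Theorem \ref{thm:rect}). No density, doubling or dimension hypothesis is imposed on the data.
\item Where $\rho_0$ has a density with respect to $n$-dimensional Hausdorff measure $\cH^n$ on an $n$-rectifiable set, $1\le n\le d$, we have $k=d-n$. The information that the data point fails to supply is exactly a standard Gaussian vector in $\R^{d-n}$ (Theorem \ref{thm:gauss}).
\item Hence the bridge is a CNF whenever $\rho_0$ gives no mass to $(d-1)$-rectifiable sets, and for $\rho_0\ll\cH^{d-1}$ only then (Theorem \ref{thm:main}). The condition involves neither $\sigma$ nor $\rho_1$. Under it, the flow maps converge to the Brenier map as $\sigma\to0$.
\end{itemize}
For instance, the flow from the uniform measure on a planar set of positive finite length to a Gaussian is an almost everywhere invertible map if and only if the set is purely unrectifiable. For data that are not absolutely continuous with respect to $\cH^{d-1}$, our condition is sufficient but need not be necessary.

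The starting point is that the distance between two trajectories, divided by $\sqrt t$, is almost monotone. This is the matrix Harnack inequality for the heat equation \cite{Ham}, used in the manner of Nagumo's uniqueness criterion \cite{Nag}. It quickly settles the case of Lebesgue densities. For singular data, we show that the dissipation in this monotonicity formula controls a square function of Jones type \cite{Jon}. Passing from a monotone quantity to rectifiability in this way is the strategy of Naber and Valtorta \cite{NV}. We use the theorems of Azzam and Tolsa \cite{AT,Tol} and of Edelen, Naber and Valtorta \cite{ENV}. Our square function is controlled only at scales where the data are doubling, and a stopping argument in the style of \cite{DS} removes this restriction.

The paper proceeds as follows. Section \ref{sec:prelim} collects the tools. In Section \ref{sec:gov} we derive the equations of the flow near the data and state the theorems. Section \ref{sec:rect} proves rectifiability, and Section \ref{sec:gauss} proves Gaussian branching. Section \ref{sec:ex} deduces the criterion and gives examples.

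\section{Preliminaries}\label{sec:prelim}

Balls $B(x,r)$ are closed, $\gamma_\tau$ is the density of $\mathcal N(0,\tau^2I_d)$, and $c,C$ denote positive constants that may change from line to line.

\subsection{The bridge for general marginals}

Throughout the paper we assume
\begin{equation}\label{eq:A}
d\ge2,\qquad \int e^{\lambda|x|}\,d(\rho_0+\rho_1)<\infty\quad\text{for all }\lambda>0 .\tag{A}
\end{equation}
This covers compactly supported measures and Gaussian mixtures. There is a unique coupling $\pi$ of $\rho_0$ and $\rho_1$ of the form
\begin{equation}\label{eq:pi}
d\pi=\exp\Big(\frac{x\cdot y}{2\sigma^2T}-\varphi(x)-\psi(y)\Big)\,d\rho_0(x)\,d\rho_1(y),\qquad\varphi\in L^1(\rho_0),\ \psi\in L^1(\rho_1),
\end{equation}
namely the entropic optimal transport plan \cite{Nutz}. The Schr\"odinger bridge is the mixture of Brownian bridges with endpoints $(X,Y)\sim\pi$. It solves \eqref{eq:sbp} whenever that problem has finite value \cite{Leo}, and we use it as the definition in all cases. Its drift is $u(z,t)=\E[Y-z\mid X_t=z]/(T-t)$.

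\subsection{Rectifiability}

A Borel set is \emph{$n$-rectifiable} if it is covered by countably many $n$-dimensional $C^1$ submanifolds together with an $\cH^n$-null set. In particular, $\cH^n$-null sets are $n$-rectifiable. A measure is \emph{$n$-rectifiable} if it has the form $\vartheta\,\cH^n|_E$ with $E$ an $n$-rectifiable set.

We use the Besicovitch differentiation theorem, the $5r$-covering lemma and the following two facts \cite{Mat}. Let $\mu$ be a finite measure.
\begin{enumerate}[(R1)]
\item The set where $\limsup_{r\to0}r^{-n}\mu(B(x,r))=\infty$ is $\cH^n$-null.
\item Suppose that $\mu|_E=\vartheta\,\cH^n|_E$ with $E$ an $n$-rectifiable set and $\vartheta>0$. For $\mu$-a.e.\ $x\in E$ there is an $n$-dimensional subspace $T_x$ such that $r^{-n}\mu(x+r\,\cdot)\to\vartheta(x)\cH^n|_{T_x}$ vaguely as $r\to0$. Moreover $\sup_{r>0}r^{-n}\mu(B(x,r))<\infty$.
\end{enumerate}

\subsection{Jones' square function}

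For a finite measure $\nu$ and $1\le n\le d-1$, put
\[
\beta_\nu(x,r)^2=\inf_L\frac1{r^{n+2}}\int_{B(x,r)}\dist(y,L)^2\,d\nu(y),
\]
where $L$ ranges over affine $n$-planes. We rely on the following published results.

\begin{proposition}\label{prop:cited}
\begin{enumerate}[(a)]
\item {\rm\cite{Tol}} If $\nu$ is $n$-rectifiable, then $\int_0^1\beta_\nu(x,r)^2\frac{dr}r<\infty$ for $\nu$-a.e.\ $x$.
\item {\rm\cite{AT}} If $0<\limsup_{r\to0}r^{-n}\nu(B(x,r))<\infty$ and $\int_0^1\beta_\nu(x,r)^2\frac{dr}r<\infty$ for $\nu$-a.e.\ $x$, then $\nu$ is $n$-rectifiable.
\item {\rm\cite{ENV}} There is $c_0=c_0(d)$ with the following property. Let $B(x_i,r_i)$ be finitely many disjoint balls with $|x_i-x_0|<R$ and $r_i<R$, and let $\nu=\sum_ir_i^n\delta_{x_i}$. If $\int_0^{2R}\beta_\nu(x_i,r)^2\frac{dr}r\le1$ for every $i$, then $\sum_ir_i^n\le c_0R^n$.
\end{enumerate}
\end{proposition}

Part (c) is the covering theorem of \cite{ENV} applied to an atomic measure, and it refines the discrete Reifenberg theorem of \cite{NV}.

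\section{Governing equations and main results}\label{sec:gov}

\subsection{The flow near the data}

Write $\mu=\rho_0$. By scaling, we may take $T=1$ and $2\sigma^2=1$ in the proofs. We may also center both marginals, since this only subtracts a fixed affine function of $t$ from all trajectories. The marginal constraint in \eqref{eq:pi} reads $e^{\varphi(x)}=\int e^{x\cdot y-\psi(y)}d\rho_1(y)$, and likewise for $\psi$. By Jensen's inequality, $\varphi$ and $\psi$ are bounded below. By \eqref{eq:A}, they are finite and smooth on $\R^d$. Thus $\eta=e^{-\varphi}\mu$ has a bounded, continuous, positive density with respect to $\mu$.

Let $Z\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$. Then $\rho(\cdot,t)$ is the law of
\[
I_t=(1-t)X+tY+\sqrt{t(1-t)}\,Z,
\]
and $\nabla\log\rho=-\E[Z\mid I_t]/\sqrt{t(1-t)}$. Substituting in \eqref{eq:f} gives
\begin{equation}\label{eq:fcond}
f(z,t)=\E[\partial_tI_t\mid I_t=z].
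\end{equation}
This formula is symmetric under exchanging the marginals and reversing time.

We change variables by
\[
w=\frac z{1-t},\qquad \tau=\tau_s=e^{-s}=\sqrt{\frac t{1-t}},
\]
so that the data are reached as $s\to\infty$. The variable $I_t$ becomes $V_s=X+\tau^2Y+\tau Z$. Expanding the square in $\gamma_\tau(w-x-\tau^2y)$ cancels the factor $e^{x\cdot y}$ in \eqref{eq:pi}. Hence $V_s$ has density
\begin{equation}\label{eq:ps}
p_s(w)=g(w,\tau)\,(\eta*\gamma_\tau)(w),\qquad g(w,\tau)=\int e^{y\cdot w-\tau^2|y|^2/2-\psi(y)}\,d\rho_1(y),
\end{equation}
and the law of $X$ given $V_s=w$ is proportional to $\gamma_\tau(w-x)\,\eta(dx)$. The function $g$ is smooth and positive up to $\tau=0$, where it equals $e^\varphi$.

Set $a=\E[X\mid V_s=w]$ and $b=\E[Y\mid V_s=w]=\nabla\log g$. Then
\[
\Sigma:=\nabla a=\tau^{-2}\operatorname{Cov}(X\mid V_s=w)\ge0,
\]
while $b$ and $\nabla b$ are locally bounded in $w$, uniformly for $s\ge0$. With a dot denoting $d/ds$, the ODE \eqref{eq:ode} becomes
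\begin{equation}\label{eq:w}
\dot w=-\tau v_s(w),\qquad v_s(w)=\E[Z+2\tau Y\mid V_s=w]=\frac{w-a}\tau+\tau b .
\end{equation}
For $\rho_1=\delta_0$ we have $b=0$, and \eqref{eq:w} is the probability flow ODE of a diffusion model.

We call a solution on the open time interval a \emph{flow line}, and write it as $z_t$ or $w_s$ according to the variables used.

\begin{proposition}\label{prop:flow}
Every solution of \eqref{eq:w} extends to all $s\in\R$. There is a unique probability measure $\bP$ on flow lines with time marginals $\rho(\cdot,t)$. Almost every line has limits $z_0\sim\rho_0$ and $z_T\sim\rho_1$, and
\begin{equation}\label{eq:length}
\bE\Big(\int_s^\infty|\dot w_{s'}|\,ds'\Big)^q\le C_q\tau_s^q\qquad(s\ge0,\ q\ge1).
\end{equation}
\end{proposition}

\begin{proof}
Both $a$ and $b$ are gradients of smooth convex functions of at most quadratic growth. They therefore grow at most linearly, locally uniformly in $s$, and the flow is complete. By \eqref{eq:fcond}, the marginals solve the continuity equation, so they are transported by the flow \cite[Section 8.1]{AGS}. A measure on flow lines is determined by its marginal at one interior time. Finally, $\bE|v_s(w_s)|^q\le\E|Z+2\tau Y|^q$, which gives \eqref{eq:length} and the limit $z_0=\lim_{s\to\infty}w_s$. The limit $z_T$ exists by symmetry.
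\end{proof}

\subsection{The branching dimension}

Let $\bP_x$ be the conditional law of the flow line given $z_0=x$.

\begin{definition}
The bridge \emph{is a CNF} if there is a measurable map $z(x,t)$ such that $z(\cdot,t)_\#\rho_0=\rho(\cdot,t)$ for all $t$ and, for $\rho_0$-a.e.\ $x$, the curve $z(x,\cdot)$ is continuous on $[0,T]$, starts at $x$ and solves the ODE \eqref{eq:ode} on $(0,T)$.
\end{definition}

By the uniqueness of $\bP$, this holds exactly when $\bP_x$ is a Dirac mass for $\rho_0$-a.e.\ $x$, and the map is then unique up to null sets.

For two flow lines $w,w'$, let $\Delta=(w-w')/\tau$. By \eqref{eq:w},
\begin{equation}\label{eq:Delta}
\dot\Delta=(\overline\Sigma-\tau^2\overline{\nabla b})\Delta,
\end{equation}
where a bar denotes the average over the segment $[w_s,w_s']$. As long as both lines lie in a ball on which $|\nabla b|\le\Lambda$, we obtain the monotonicity formula
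\begin{equation}\label{eq:mono}
\frac d{ds}\big(e^{-\Lambda\tau^2}|\Delta|^2\big)\ge2e^{-\Lambda\tau^2}\,\Delta^\top\overline\Sigma\Delta\ge0 .
\end{equation}

\begin{proposition}\label{prop:D}
For two flow lines that have limits at $t=0$, the limit
\[
D(z,z')=\lim_{s\to\infty}|\Delta_s|=\lim_{t\to0}\frac{|z_t-z_t'|}{\sqrt{2\sigma^2t}}\in[0,\infty]
\]
exists, and it vanishes only if the lines coincide. If it is finite, then $\int_0^\infty\Delta^\top\overline\Sigma\Delta\,ds<\infty$. For $\mu$-a.e.\ $x$, the measure $\bP_x$ is concentrated on a set of lines that $D$ makes isometric to a subset of $\R^d$.
\end{proposition}

\begin{proof}
The first two assertions follow from \eqref{eq:mono}. If two lines are conditionally independent given their common initial point, then $\sup_{s\ge0}\bE|\Delta_s|^2<\infty$ by \eqref{eq:length}. Fatou's lemma gives $D<\infty$ almost surely. So $\bP_x$ is concentrated on the lines at finite distance from one line. On this set $D$ is a pointwise limit of metrics induced from $\R^d$. Its Gram matrices are thus positive semidefinite of rank at most $d$, which gives the embedding.
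\end{proof}

\begin{definition}
The \emph{branching dimension} $k(x)$ is the dimension of the smallest affine space that carries the image of $\bP_x$ under this embedding.
\end{definition}

Equivalently, $k(x)$ is the largest $j$ such that $j+1$ independent samples of $\bP_x$ span a nondegenerate simplex with positive probability. In particular $k$ is measurable, and $k(x)=0$ if and only if $\bP_x$ is a Dirac mass.

\subsection{Main results}

\begin{theorem}\label{thm:rect}
Assume \eqref{eq:A}, and let $1\le n\le d-1$. Then $\{k\ge d-n\}$ is contained in the union of an $n$-rectifiable set and a $\rho_0$-null set.
\end{theorem}

\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:A}, and let $1\le n\le d$. Let $E$ be an $n$-rectifiable set with $\rho_0|_E\ll\cH^n$. For $\rho_0$-a.e.\ $x\in E$ we have $k(x)=d-n$, and there is an isometry for $D$, defined $\bP_x$-a.e., that carries $\bP_x$ to the standard Gaussian measure on $\R^{d-n}$.
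\end{theorem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and let $\sigma,T>0$.
\begin{enumerate}[(i)]
\item If $\rho_0$ gives no mass to $(d-1)$-rectifiable sets, then the bridge is a CNF. If $\rho_1$ has the same property, then $z(\cdot,T)$ has an almost everywhere inverse.
\item If $\rho_0\ll\cH^{d-1}$ and the bridge is a CNF, then $\rho_0$ gives no mass to $(d-1)$-rectifiable sets.
\item If $\rho_0$ and $\rho_1$ have Lebesgue densities, then for $\rho_0$-a.e.\ $x$,
\[
\log\rho_0(x)=\log\rho_1(z(x,T))+\lim_{\epsilon\to0}\int_\epsilon^{T-\epsilon}(\nabla\cdot f)(z(x,t),t)\,dt .
\]
\item If $\rho_0$ gives no mass to $(d-1)$-rectifiable sets, then $z(\cdot,T)$ converges in $L^2(\rho_0)$ to the Brenier map as $\sigma\to0$.
\end{enumerate}
\end{theorem}

\section{Rectifiability of the branching set}\label{sec:rect}

Fix $1\le n\le d-1$ and put $N=n+8d$. Since $\mu$ need not be doubling, we measure the mass near a point by
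\[
m(x,r)=\sup_{\lambda\ge1}\lambda^{-N}\mu(B(x,\lambda r)),\qquad\Theta(x,r)=\frac{m(x,r)}{r^n}.
\]
The function $m$ is positive and nondecreasing in $r$, and $r^{-N}m$ is nonincreasing. Hence $m$ is continuous in $r$. Also $m(y,r)\le2^Nm(x,r)$ when $|x-y|\le r$.

For $K>1$, call $(x,r)$ \emph{$K$-regular} if $m(x,r)\le\mu(B(x,Kr))$. Since
\[
m(x,r)\le\max\{\mu(B(x,Kr)),\,K^{-N}m(x,Kr)\},
\]
we have the implication
\begin{equation}\label{eq:reg}
\Theta(x,Kr)<K^{8d}\,\Theta(x,r)\quad\Longrightarrow\quad(x,r)\text{ is $K$-regular}.
\end{equation}

Let $L(y,r)$ be a Borel choice of an $n$-plane that meets $B(y,r)$ and attains $\beta_\mu(y,r)$. The deviation of a point from these planes is measured by the bounded function
\[
\delta(x,r)^2=\frac1{r^{d+2}}\int_{B(x,r)}\dist(x,L(y,r))^2\,dy .
\]
It controls the $\beta$-numbers of \emph{every} finite measure $\nu$. Indeed, using $L(y,2r)$ as a competitor and averaging over $y\in B(x_0,r)$ gives
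\begin{equation}\label{eq:star}
\beta_\nu(x_0,r)^2\le\frac{C(d)}{r^n}\int_{B(x_0,r)}\delta(x,2r)^2\,d\nu(x).
\end{equation}

\subsection{From branching to flatness}

We first localize the estimate \eqref{eq:length}.

\begin{proposition}\label{prop:tight}
For each $h$ there is $C$ such that, if $|x|\le h$, $R\ge2K>2$ and $R\tau_s\le1$, then
\[
\bP\big(|z_0-x|\le K\tau_s,\ |w_s-x|>R\tau_s\big)\le\frac CR\,m(x,\tau_s).
\]
\end{proposition}

\begin{proof}
Let $q=N+1$ and $B=B(x,R\tau_s)$. On $B(0,h+1)$ the functions $g$ and $b$ are bounded. By \eqref{eq:ps}, \eqref{eq:w} and Jensen's inequality, for $s'\ge s$ and $w\in B$,
\[
|v_{s'}(w)|^qp_{s'}(w)\le C\int\Big(1+\frac{|w-y|}{\tau_{s'}}\Big)^q\gamma_{\tau_{s'}}(w-y)\,d\mu(y)\le C(\mu*\gamma_{2\tau_{s'}})(w).
\]
The integral of the right side over $B$ is at most $C\,\E\,\mu(B(x,(R+2|Z|)\tau_s))\le CR^Nm(x,\tau_s)$.

A line in the event under consideration travels a distance at least $R\tau_s/2$ inside $B$ after time $s$. That is,
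\[
\int_s^\infty e^{s-s'}|v_{s'}(w_{s'})|\,1_B(w_{s'})\,ds'\ge R/2 .
\]
By the inequalities of Jensen and Markov, this has probability at most $CR^{N-q}m(x,\tau_s)$.
\end{proof}

\begin{proposition}\label{prop:square}
Let $K>1$. For $\mu$-a.e.\ $x$ with $k(x)\ge d-n$,
\[
\int_0^1\delta(x,r)^2\,1_{\{(x,r)\text{ is $K$-regular}\}}\frac{dr}r<\infty .
\]
\end{proposition}

\begin{proof}
Put $j=d-n$. Sample $z_0\sim\mu$, and then $j+1$ independent lines $w^0,\dots,w^j$ from $\bP_{z_0}$. Let $\Delta_i=(w^i-w^0)/\tau$, let $\overline\Sigma_i$ be the average of $\Sigma$ over $[w^0_s,w^i_s]$, and set
\[
\mathcal E_s=\sum_{i=1}^j\Delta_i^\top\overline\Sigma_i\Delta_i .
\]
For an integer $h\ge1$, let $\mathcal G_h$ be the event that $\int_h^\infty\mathcal E_s\,ds\le h$ and that, for all $s\ge h$, the vectors $\Delta_i$ have norm at most $h$ and Gram matrix at least $h^{-1}I_j$. These events increase with $h$. By Proposition \ref{prop:D}, their union has positive probability given $z_0=x$, for a.e.\ $x$ with $k(x)\ge j$. By the differentiation theorem, almost every such $x$ belongs to one of the sets
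\[
E_h=\Big\{|x|\le h:\ \bP\big(\mathcal G_h,\ z_0\in B(x,r)\big)\ge h^{-1}\mu(B(x,r))\ \text{for all }r\le h^{-1}\Big\}.
\]

Fix $h$. Constants may now depend on $h$ and $K$. Suppose that $x\in E_h$ and that $(x,\tau)$ is $K$-regular. By Proposition \ref{prop:tight} there is $R=R(h,K)$ such that, for $s$ larger than a threshold independent of $x$,
\begin{equation}\label{eq:event}
\bP\big(\mathcal G_h,\ |z_0-x|\le K\tau,\ |w_s^0-x|\le R\tau\big)\ge\frac{m(x,\tau)}{2h}.
\end{equation}
On this event, all segments $[w^0_s,w^i_s]$ lie in $B(x,(R+h)\tau)$. For $w$ in this ball, $\int e^{-|w-x'|^2/2\tau^2}d\eta(x')\le Cm(x,\tau)$. So the law of $X$ given $V_s=w$ dominates $c\,m(x,\tau)^{-1}\mu|_{B(x,2\tau)}$.

Let $y\in B(x,\tau)$, and define the matrix $Q$ by
\[
e^\top Qe=\tau^{-2}\min_{l\in\R}\int_{B(y,\tau)}(e\cdot x'-l)^2\,d\mu(x'),\qquad e\in\R^d .
\]
The domination gives $\overline\Sigma_i\ge c\,Q/m(x,\tau)$. The sum of the $j$ smallest eigenvalues of $Q$ is
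\[
F(y,\tau)=\tau^{-2}\int_{B(y,\tau)}\dist(x',L(y,\tau))^2\,d\mu(x').
\]
The lower bound on the Gram matrix therefore gives $\mathcal E_s\ge cF(y,\tau)/m(x,\tau)$ on the event in \eqref{eq:event}. Taking expectations, we obtain
\[
F(y,\tau)\le C\,\bE\big[\mathcal E_s;\ \mathcal G_h,\ |z_0-y|\le(K+1)\tau\big].
\]
This holds for every $y$ within distance $\tau$ of some $x\in E_h$ such that $(x,\tau)$ is $K$-regular. Integrating over these $y$ and using Fubini's theorem,
\[
\int_{E_h}\delta(x,\tau)^2\,1_{\{(x,\tau)\text{ is $K$-regular}\}}\,d\mu(x)\le C\,\bE[\mathcal E_s;\mathcal G_h].
\]
The right side is integrable over $s\ge h$, and $ds=-d\tau/\tau$.
\end{proof}

\subsection{A packing estimate}

\begin{proposition}\label{prop:pack}
There are $C_0,\delta_0>0$, depending only on $d$, with the following property. Let $B(x_i,r_i)$ be disjoint balls with $x_i\in B(x_0,R)$ and $r_i\le R$. If
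\[
\int_{r_i}^{8R}\delta(x_i,r)^2\frac{dr}r\le\delta_0\quad\text{for every }i,
\]
then $\sum_ir_i^n\le C_0R^n$.
\end{proposition}

\begin{proof}
Take $C_0=1+2^dc_0$, with $c_0$ from Proposition \ref{prop:cited}(c). If the statement fails, it fails for a finite family. Choose a counterexample, over all $x_0$ and $R$, with the fewest balls, and let $\nu=\sum_ir_i^n\delta_{x_i}$.

If $r\ge r_i$, then by disjointness all centers in $B(x_i,r)$ have radius at most $r$. Removing one ball and using minimality, we get
\[
\nu(B(x_i,r))\le(C_0+1)r^n\quad(r\ge r_i),\qquad\nu(\R^d)\le(C_0+1)R^n .
\]
If $r<r_i$, then $B(x_i,r)$ contains no other center, so $\beta_\nu(x_i,r)=0$. Hence \eqref{eq:star} yields
\[
\int\beta_\nu(x,r)^2\,d\nu(x)\le C(C_0+1)\sum_{i:\,r_i\le r}r_i^n\,\delta(x_i,2r)^2 .
\]
The integral of this over $0<r<4R$ against $dr/r$ is at most $C(C_0+1)^2\delta_0R^n$. Choose $\delta_0$ so that this is at most $R^n$.

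The centers with $\int_0^{4R}\beta_\nu(x_i,r)^2\frac{dr}r>1$ then have total mass at most $R^n$. By Proposition \ref{prop:cited}(c), the other centers have total mass at most $c_0(2R)^n$. Thus $\nu(\R^d)\le C_0R^n$, a contradiction.
\end{proof}

\subsection{Removing the irregular scales}

Proposition \ref{prop:square} says nothing about scales at which the density drops quickly. The next result shows that, at points of finite upper density, such scales eventually stop occurring.

\begin{proposition}\label{prop:lower}
For $\mu$-a.e.\ $x$ with $k(x)\ge d-n$ and $\sup_r\Theta(x,r)<\infty$, we have $\inf_{r\le1}\Theta(x,r)>0$.
\end{proposition}

\begin{proof}
Let $K=K(d)$ be large, and put $A=K^{3d}$. In this proof $C$ depends only on $d$. By Proposition \ref{prop:square}, it suffices to show that $\mu(E)=0$ for a bounded set $E$ whose points satisfy, for some fixed $h$ and $r_0$,
\[
\sup_r\Theta(x,r)\le h,\qquad\liminf_{r\to0}\Theta(x,r)=0,\qquad\int_0^{r_0}\delta(x,r)^2\,1_{\{(x,r)\text{ is $K$-regular}\}}\frac{dr}r\le\delta_0 .
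\]
For a ball $B=B(x_0,R)$ with $x_0\in E$ and $R\le r_0$, define
\[
\Psi(B)=\Theta(x_0,R)^{1/2}R^n .
\]
Then $\mu(B)\le h^{1/2}\Psi(B)$. We claim that $E\cap B$ can be covered by countably many balls $B'$ of the same kind with $\sum\Psi(B')\le\frac12\Psi(B)$. Iterating the claim from a finite cover of $E$ gives $\mu(E)=0$.

Let $\Theta_0=\Theta(x_0,R)$. For $x\in E\cap B$ and $R/5\le r\le R$, the ratio $\Theta(x,r)/\Theta_0$ lies in $[C^{-1},C]$. So for large $K$ there is a largest $r_x\in(0,R/5)$ at which this ratio equals $A$ or $A^{-1}$. Call $x$ \emph{high} in the first case and \emph{low} in the second. For each type, choose disjoint balls $B(x_i,r_i)$, with $r_i=r_{x_i}$, such that the balls $B_i'=B(x_i,5r_i)$ cover all points of that type. Then
\[
\Psi(B_i')\le CA^{\pm1/2}\Theta_0^{1/2}r_i^n,
\]
with the plus sign for high points.

At a high point, $\Theta(x_i,\lambda r_i)\le\Theta(x_i,r_i)$ for $\lambda>1$ close to $1$. Applying \eqref{eq:reg} with $\lambda$ in place of $K$ and letting $\lambda\downarrow1$ gives $\mu(B(x_i,r_i))=A\Theta_0r_i^n$. By disjointness,
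\[
A\Theta_0\sum_{\rm high}r_i^n\le\mu(B(x_0,2R))\le2^N\Theta_0R^n .
\]
So the high balls contribute at most $CA^{-1/2}\Psi(B)$.

For the low points, put $R'=R/(8K)$. At most $CK^d$ of the disjoint balls have $r_i>R'$. For the others, and for $r_i\le r\le8R'$, we have
\[
\Theta(x_i,Kr)\le A\Theta_0\le A^2\,\Theta(x_i,r)<K^{8d}\,\Theta(x_i,r).
\]
All these scales are $K$-regular by \eqref{eq:reg}. Cover $B$ by $CK^d$ balls of radius $R'$ and apply Proposition \ref{prop:pack} in each. Altogether $\sum_{\rm low}r_i^n\le CK^dR^n$. So the low balls contribute at most $CK^dA^{-1/2}\Psi(B)=CK^{-d/2}\Psi(B)$. The claim follows for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
By (R1), the points with $\sup_r\Theta(x,r)=\infty$ form an $\cH^n$-null set. At almost every other point of $\{k\ge d-n\}$, Proposition \ref{prop:lower} shows that $\Theta(x,r)$ is bounded above and below for $r\le1$. By \eqref{eq:reg}, there is an integer $K$, depending on $x$, such that all $r\le1$ are $K$-regular. Hence $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$. Proposition \ref{prop:square}, applied for every integer $K\ge2$, gives $\int_0^1\delta(x,r)^2\frac{dr}r<\infty$ at almost all these points.

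Let $E$ be the set of such points at which this integral and $\sup_r\Theta(x,r)$ are both at most $h$, and let $\nu=\mu|_E$. By \eqref{eq:star} and Fubini's theorem,
\[
\int\!\!\int_0^{1/2}\beta_\nu(x,r)^2\frac{dr}r\,d\nu(x)\le Ch^2 .
\]
By the differentiation theorem, $\nu$ has the same positive finite upper density as $\mu$ at $\nu$-a.e.\ point. So $\nu$ is $n$-rectifiable by Proposition \ref{prop:cited}(b). Take the union over integers $h$.
\end{proof}

\section{Gaussian branching on rectifiable data}\label{sec:gauss}

Let $E$ be as in Theorem \ref{thm:gauss}. After discarding a $\mu$-null set, $\mu|_E=\vartheta\,\cH^n|_E$ with $\vartheta>0$. Fix a point $x\in E$ at which (R2) holds. Let $P$ and $P^\perp$ be the orthogonal projections onto $T_x$ and $T_x^\perp$.

We rescale flow lines about $x$ by $\xi_s=(w_s-x)/\tau$. Then \eqref{eq:w} reads
\begin{equation}\label{eq:xi}
\dot\xi=\frac{a(x+\tau\xi)-x}\tau-\tau b .
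\end{equation}
By (R2) and \eqref{eq:ps}, as $s\to\infty$ and locally uniformly in $\xi$,
\begin{equation}\label{eq:blow}
\frac{a(x+\tau\xi)-x}\tau\to P\xi,\qquad\Sigma(x+\tau\xi)\to P,\qquad\tau^{d-n}p_s(x+\tau\xi)\to\frac{\vartheta(x)\,e^{-|P^\perp\xi|^2/2}}{(2\pi)^{(d-n)/2}} .
\end{equation}
For $s\le S$, let $\Phi^x_{s,S}(\xi)$ be the value at time $s$ of the rescaled line that equals $\xi$ at time $S$.

\subsection{Rigidity in the normal directions}

The errors in \eqref{eq:blow} need not be integrable in $s$. Normal distances between lines are nevertheless almost preserved over arbitrarily long times.

\begin{proposition}\label{prop:rigid}
For $\mu$-a.e.\ $x\in E$ and every $R$, there is a nonincreasing function $\epsilon(s)\to0$ with the following property. If two rescaled lines $\xi,\xi'$ stay in $B(0,R)$ on $[s,S]$, then
\[
|P\xi_s|\le e^{s-S}|P\xi_S|+\epsilon(s),\qquad\big||P^\perp(\xi_S-\xi_S')|-|P^\perp(\xi_s-\xi_s')|\big|\le\epsilon(s).
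\]
\end{proposition}

The proof uses Proposition \ref{prop:cited}(a) and is given in Appendix \ref{app:proofs}.

\subsection{A maximal inequality}

Rigidity does not prevent all lines near $x$ from drifting away together in a normal direction. Conservation of mass shows that this is rare.

\begin{proposition}\label{prop:max}
There is $C$ such that, for every $L\ge6$,
\[
\limsup_{s\to\infty}\ \mu\Big\{x\in E:\ \sup_{s\le s'\le S}|\Phi^x_{s',S}(0)|>3L\Big\}\le\frac CL ,
\]
where the supremum is over both $s'$ and $S$.
\end{proposition}

\begin{proof}
Let $E_s$ be the set of $x\in E$ for which the following hold.
\begin{itemize}
\item Proposition \ref{prop:rigid} applies with $R=4L$ and $\epsilon(s)\le1$.
\item We have $6L\tau_s\le1$ and $e^{\Lambda\tau_s^2}\le4$, where $\Lambda$ bounds $|\nabla b|$ on $B(x,1)$ for nonnegative times.
\item For all $S\ge s$, we have $\mu(B(x,30L\tau_S))\le C(d)L^n\int_{B(x,\tau_S)}p_S$.
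\end{itemize}
By (R2) and \eqref{eq:blow}, $\mu(E\setminus E_s)\to0$ for a suitable $C(d)$.

For $x\in E_s$, let $S(x)\in(s,\infty]$ be the first $S$ with $|\Phi^x_{s,S}(0)|=L$. We claim that
\begin{equation}\label{eq:boot}
|\Phi^x_{s',S}(0)|\le3L\qquad\text{for all finite }s\le s'\le S\le S(x).
\end{equation}
Suppose that the bound holds with $4L$ for all pairs of times up to $S$. Compare on $[s,s']$ the line that vanishes at time $S$ with the line that vanishes at time $s'$. At time $s$ they are at distance at most $2L$. Proposition \ref{prop:rigid} gives $|P^\perp\Phi^x_{s',S}(0)|\le2L+1$ and $|P\Phi^x_{s',S}(0)|\le1$. So the bound improves to $3L$, and \eqref{eq:boot} follows by continuity in $S$.

It remains to estimate the mass of $\{x\in E_s:S(x)<\infty\}$. For such $x$, put $r_x=\tau_{S(x)}$, and let $\mathcal T_x$ be the set of lines with $w_{S(x)}\in B(x,r_x)$. By \eqref{eq:mono}, used backward in time, the rescaling of such a line stays within distance $2$ of $\Phi^x_{s',S(x)}(0)$ for $s\le s'\le S(x)$. This has two consequences.

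First, every line in $\mathcal T_x$ travels a distance at least $(L-3)\tau_s$ after time $s$. Second, if $\mathcal T_x$ meets $\mathcal T_y$ and $r_y\le r_x$, then evaluating a common line at time $S(x)$ gives $|x-y|\le(3L+3)r_x\le6Lr_x$.

Choose disjoint balls $B(x_i,6Lr_{x_i})$ whose fivefold enlargements cover $\{x\in E_s:S(x)<\infty\}$. The sets $\mathcal T_{x_i}$ are then disjoint. By \eqref{eq:length} with $q=n+1$,
\[
\sum_i\mu(B(x_i,30Lr_{x_i}))\le CL^n\sum_i\bP(\mathcal T_{x_i})\le CL^n\,\bP\Big(\int_s^\infty|\dot w|\ge(L-3)\tau_s\Big)\le\frac CL .\qedhere
\]
\end{proof}

\subsection{Identification of the conditional law}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\kappa^x_s$ be the law of $\xi_s$ under $\bP_x$, and let $\kappa^x_{s,S}$ be the law of $\Phi^x_{s,S}(Z)$. Write $G_x(c)$ for the Gaussian law with mean $c$ and covariance $P^\perp$, and $d_{BL}$ for the bounded Lipschitz distance. We first show that
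\begin{equation}\label{eq:goal}
\int_Ed_{BL}\big(\kappa^x_s,G_x(0)\big)\,d\mu(x)\to0\qquad\text{as }s\to\infty .
\end{equation}

\emph{Step 1: $\kappa^x_{s,S}$ is close to a shifted Gaussian.} Fix $L$ and $R$, and suppose that $x$ is outside the set in Proposition \ref{prop:max}. For large $s$, \eqref{eq:mono} shows that the lines with $|\xi_S|\le R$ stay in $B(0,3L+2R)$ on $[s,S]$. By Proposition \ref{prop:rigid} and polarization,
\[
\Phi^x_{s,S}(\xi)=c_{s,S}(x)+O\,P^\perp\xi+o(1),\qquad c_{s,S}(x)=P^\perp\Phi^x_{s,S}(0).
\]
Here $O$ is an orthogonal map of $T_x^\perp$ depending on $x,s,S$, and the error tends to zero as $s\to\infty$, uniformly in $|\xi|\le R$ and $S\ge2s$. The law of $OP^\perp Z$ is $G_x(0)$. Since $L$ and $R$ are arbitrary, Proposition \ref{prop:max} gives
\begin{equation}\label{eq:step1}
\sup_{S\ge2s}\int_Ed_{BL}\big(\kappa^x_{s,S},G_x(c_{s,S}(x))\big)\,d\mu(x)\to0\qquad\text{as }s\to\infty .
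\end{equation}

\emph{Step 2: the limit $S\to\infty$.} Let $w^S$ be the line that passes through $V_S$ at time $S$. It has law $\bP$, and by \eqref{eq:length} its initial point $z_0^S$ tends to $X$ in $L^2$. Moreover
\[
(w^S_s-X)/\tau_s=\Phi^X_{s,S}(Z+\tau_SY),
\]
and the law of $(X,Z+\tau_SY)$ tends to that of $(X,Z)$ in total variation. Thus, for fixed $s$,
\begin{equation}\label{eq:step2}
\mu(dx)\,\kappa^x_{s,S}(d\xi)\rightharpoonup\mu(dx)\,\kappa^x_s(d\xi)\qquad\text{as }S\to\infty .
\end{equation}
The first marginal is fixed. So this convergence holds for all bounded test functions that are measurable in $x$ and continuous in $\xi$.

\emph{Step 3: the shift vanishes.} By \eqref{eq:blow}, $v_s(V_s)\to P^\perp Z$ almost surely on $\{X\in E\}$, with $P^\perp$ taken at $X$. These variables are bounded in $L^4$. Since $z_0^s$ and $X$ both have law $\mu$, Lusin's theorem gives $1_E(z^s_0)-1_E(X)\to0$ in probability. Hence $\bE[|v_s(w_s)|^2;z_0\in E]\to(d-n)\mu(E)$. Now
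\[
\frac{w_s-z_0}{\tau_s}=\int_s^\infty e^{s-s'}v_{s'}(w_{s'})\,ds',
\]
so Jensen's inequality gives
\begin{equation}\label{eq:step3}
\limsup_{s\to\infty}\int_E\int|\xi|^2\,\kappa^x_s(d\xi)\,d\mu(x)\le(d-n)\mu(E).
\end{equation}
For every $\epsilon>0$ there is $M$, independent of $x$, such that
\[
\int\min(|\xi|^2,M)\,G_x(c)(d\xi)\ge d-n+\min(|c|^2,1)-\epsilon\qquad\text{for all }c\in T_x^\perp .
\]
Test \eqref{eq:step1} and \eqref{eq:step2} with $\min(|\xi|^2,M)$ and compare with \eqref{eq:step3}. Since $\epsilon$ is arbitrary,
\[
\lim_{s\to\infty}\limsup_{S\to\infty}\int_E\min(|c_{s,S}|^2,1)\,d\mu=0 .
\]
So $\limsup_{S\to\infty}\int_Ed_{BL}(\kappa^x_{s,S},G_x(0))\,d\mu\to0$ as $s\to\infty$. This integral is a supremum of linear functionals that are continuous under \eqref{eq:step2}. It is therefore lower semicontinuous, and \eqref{eq:goal} follows.

\emph{Step 4: the isometry.} Along a subsequence, $\kappa^x_s\rightharpoonup G_x(0)$ for a.e.\ $x\in E$. Take an i.i.d.\ sequence of lines from $\bP_x$. The mutual distances of their rescaled positions converge almost surely to their distances for $D$. Hence this array of distances has the same law as that of an i.i.d.\ standard Gaussian sequence in $\R^{d-n}$.

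After the embedding of Proposition \ref{prop:D}, the two sequences can thus be coupled so that they are congruent. Their empirical measures converge almost surely to their laws. So these laws are congruent as well.
\end{proof}

\section{The criterion and examples}\label{sec:ex}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) Theorem \ref{thm:rect} with $n=d-1$ gives $k=0$ almost everywhere, so the line is a measurable function of $z_0$. If $\rho_1$ satisfies the same hypothesis, then by time reversal the line is also a measurable function of $z_T$. This gives the inverse.

(ii) If $\rho_0\ll\cH^{d-1}$ gives positive mass to a $(d-1)$-rectifiable set, then $k=1$ almost everywhere on that set by Theorem \ref{thm:gauss}. So the bridge is not a CNF.

(iii) For a.e.\ $x$, the limits \eqref{eq:blow} hold with $P=I_d$, so \eqref{eq:xi} reads $\dot\xi=\xi+o(1)$ locally uniformly. For large times, the unit ball is therefore invariant under the backward flow. A limit of the lines with $\xi_S=0$, as $S\to\infty$, is a line with bounded $\xi$.

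By \eqref{eq:length} and Fatou's lemma, for a.e.\ $x$ the line $z(x,\cdot)$ satisfies $\liminf_s|\xi_s|<\infty$. By Proposition \ref{prop:D} it is at finite distance from the previous line, so its $\xi$ is bounded too. The last limit in \eqref{eq:blow} now gives $\rho(z(x,t),t)\to\rho_0(x)$ as $t\to0$. By symmetry, $\rho(z(x,t),t)\to\rho_1(z(x,T))$ as $t\to T$. Both limits are positive almost everywhere. It remains to integrate $\frac d{dt}\log\rho(z(x,t),t)=-\nabla\cdot f$.

(iv) In the original units, \eqref{eq:fcond} and Minkowski's inequality give
\[
\|z(\cdot,T)-\mathrm{id}\|_{L^2(\rho_0)}\le\|Y-X\|_{L^2(\pi)}+\sqrt{2\sigma^2Td}.
\]
As $\sigma\to0$, the right side tends to $W_2(\rho_0,\rho_1)$ \cite{Nutz}. The optimal plan is unique and is induced by the Brenier map \cite{GM}. So the couplings $(\mathrm{id},z(\cdot,T))_\#\rho_0$ converge weakly to it, and the maps converge in $\rho_0$-measure. They all push $\rho_0$ to $\rho_1$, so they converge in $L^2(\rho_0)$.
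\end{proof}

\subsection{Examples}

In the following examples, $\rho_1$ is the standard Gaussian.

\medskip\noindent\textbf{Densities and manifolds.} Every compactly supported density is mapped almost everywhere invertibly to $\rho_1$, with the correct likelihood. This includes densities with jumps or disconnected support. If the data have a density on a compact $n$-dimensional $C^1$ submanifold, $1\le n<d$, then the bridge is not a CNF. A flow line is then specified by a data point and exactly $d-n$ Gaussian coordinates.

\medskip\noindent\textbf{Sets of finite length.} Let $E\subset\R^2$ be compact with $0<\cH^1(E)<\infty$, and let $\rho_0$ be normalized length on $E$. The bridge is a CNF if and only if $E$ is purely unrectifiable, that is, it meets every $C^1$ curve in a set of zero length. So a circle fails, while the four-corner Cantor set and all its bi-Lipschitz images succeed. The dimension of the data does not decide the question.

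\medskip\noindent\textbf{A difference from optimal transport.} Let $\rho_0$ be normalized length on the graph of $F\in C^1[0,1]$, where $F'$ is approximately differentiable at almost no point. A typical Brownian path is such an $F'$. If the graph met a $C^2$ curve in positive length, then $F'$ would agree with a $C^1$ function on a set of positive measure, which is impossible.

The singular set of a convex function on $\R^2$ is covered by countably many $C^2$ curves up to zero length \cite{Alb}. It is thus $\rho_0$-null, and the optimal plan from $\rho_0$ to $\rho_1$ is induced by a map. Yet by Theorem \ref{thm:gauss}, the flow of the bridge branches at almost every data point, for every $\sigma>0$.

\medskip\noindent\textbf{Data of small dimension.} Let $\rho_0$ be a product of $d$ nonatomic Cantor measures whose support has dimension less than $d-1$. The flow then acts on each coordinate separately. In one dimension it conserves the cumulative distribution function, so each coordinate of $z_0$ determines the corresponding coordinate of the line. The bridge is a CNF although $\rho_0$ lives on an $\cH^{d-1}$-null set. Hence the assumption $\rho_0\ll\cH^{d-1}$ in Theorem \ref{thm:main}(ii) cannot be dropped.

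\section{Conclusion and discussion}

Under \eqref{eq:A}, the ODE behind flow-based solvers of the SBP defines a transport map for all data that give no mass to $(d-1)$-rectifiable sets. For $\rho_0\ll\cH^{d-1}$ there are no other cases. On $n$-rectifiable data with $1\le n<d$, the exact flow cannot be started from the data alone and needs $d-n$ additional Gaussian coordinates. Taking $\rho_1=\delta_0$ gives the same conclusions about branching for the probability flow of diffusion models.

These results concern the exact velocity field and a Brownian reference. We have not determined $k(x)$ for every measure. In particular, we have no necessary and sufficient condition for the bridge to be a CNF when $\rho_0$ has a part singular with respect to $\cH^{d-1}$. We also do not know whether $\bP_x$ is Gaussian for arbitrary data. The extension to a Langevin reference, as in the double-well problem of \cite{JLZ}, is a natural next question.

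\section*{Appendix}
\appendix

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
By \eqref{eq:xi} and \eqref{eq:blow}, $\frac d{ds}P\xi=P\xi+o(1)$ on $B(0,R)$. Integrating backward from $S$ gives the first inequality. The second is trivial for $n=d$, so let $n<d$.

\emph{Step 1: the square function of $\mu$ is finite on $E$.} By inner regularity we may assume that $E$ is compact. Decompose its complement into disjoint Whitney cubes $W$ with $\operatorname{diam}W\le\dist(W,E)$. Define $\tilde\mu$ by keeping $\mu|_E$ and spreading the mass $\mu(W)$ uniformly over the $n$-skeleton of $\overline W$. This is a finite $n$-rectifiable measure.

For an affine map, the maximum of its squared norm on $W$ is at most $C$ times the average over the skeleton. Also, a cube that meets $B(x,r)$, with $x\in E$, lies in $B(x,2r)$. Hence $\beta_\mu(x,r)\le C\beta_{\tilde\mu}(x,2r)$ on $E$. By Proposition \ref{prop:cited}(a), for a.e.\ $x\in E$ the numbers $\beta_i=\beta_\mu(x,\tau_i)$, $i\in\mathbb N$, are square summable. Fix such a point at which (R2) holds. Constants may now depend on $x$ and $R$.

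\emph{Step 2: a moving normal space.} Let $L_i$ attain $\beta_i$. Put $\ell_i(y)=y-\operatorname{proj}_{L_i}y$, and let $\Pi_i$ be the linear part of $\ell_i$. By (R2) and $\beta_i\to0$, the rescaled planes $(L_i-x)/\tau_i$ converge to $T_x$. The rescaled projection of $\mu|_{B(x,\tau_i)}$ onto $L_i$ converges to a positive multiple of $\cH^n$ on the unit disc of $T_x$. So there is $i_0$ such that, for $i>i_0$,
\[
\sup_{L_i\cap B(x,\tau_i)}|\ell_{i-1}|^2\le C\tau_i^{-n}\int_{B(x,\tau_i)}|\ell_{i-1}(\operatorname{proj}_{L_i}y)|^2\,d\mu(y)\le C\tau_i^2\beta_{i-1}^2 .
\]
The two planes have the same dimension, and therefore
\[
|\Pi_i-\Pi_{i-1}|\le C\beta_{i-1},\qquad|\ell_i(y)-\ell_{i-1}(y)|\le C\beta_{i-1}(\tau_i+|y-x|).
\]
Telescoping gives, for $0\le l\le i-i_0$,
\[
\int_{B(x,\tau_{i-l})}|\ell_i|^2\,d\mu\le C(l+1)\,\tau_{i-l}^{n+2}\sum_{l'=0}^l\beta_{i-l'}^2 .
\]
Summing over annuli, we obtain
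\[
\alpha_i^2:=\tau_i^{-n-2}\int|\ell_i(y)|^2e^{-|y-x|^2/4\tau_i^2}\,d\mu(y)\le C\sum_{l=0}^{i-i_0}e^{-l}\beta_{i-l}^2+Ce^{-i}.
\]
Thus $\sum_i\alpha_i^2<\infty$.

Let $s\in[i,i+1]$ and $w\in B(x,R\tau_s)$. The law of $X$ given $V_s=w$ is at most $C\tau_i^{-n}e^{-|y-x|^2/4\tau_i^2}\mu(dy)$. Hence $|\Pi_i\Sigma\Pi_i|\le C\alpha_i^2$. Since $\Sigma$ is positive semidefinite and bounded there, also $|\Pi_i\Sigma|\le C\alpha_i$.

Join $\Pi_i$ to $\Pi_{i+1}$ on $[i,i+1]$ by a path $\Pi(s)$ of orthogonal projections with speed at most $C\beta_i$. On this interval put $\alpha(s)=\alpha_i+\beta_i+\tau_i$, so that $\alpha\in L^2(i_0,\infty)$. Let $B=\overline\Sigma-\tau^2\overline{\nabla b}$ be the symmetric matrix in \eqref{eq:Delta} for our two lines. Then, uniformly over such pairs,
\[
|\dot\Pi|+|\Pi B|\le C\alpha,\qquad|\Pi B\Pi|\le C\alpha^2,\qquad B\to P,\qquad\Pi\to P^\perp .
\]

\emph{Step 3: the normal distance.} Split $\Delta=\xi-\xi'$ as $\Delta^\perp=\Pi\Delta$ and $\Delta^\parallel=\Delta-\Delta^\perp$. We have $|\Delta|\le2R$ and $\Pi\dot\Pi\Pi=0$. So for large $s$, \eqref{eq:Delta} gives
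\[
\frac12\frac d{ds}|\Delta^\parallel|^2\ge\frac12|\Delta^\parallel|^2-C\alpha|\Delta^\parallel|,\qquad\Big|\frac d{ds}|\Delta^\perp|^2\Big|\le C\big(\alpha|\Delta^\parallel|+\alpha^2\big).
\]
Integrating the first inequality backward yields
\[
|\Delta^\parallel_{s'}|\le2Re^{(s'-S)/2}+C\int_{s'}^Se^{(s'-s'')/2}\alpha(s'')\,ds'' .
\]
By Young's inequality, $\|\Delta^\parallel\|_{L^2(s,S)}\le C$, independently of $S$. The second inequality then gives
\[
\big||\Delta_S^\perp|^2-|\Delta_s^\perp|^2\big|\le C\|\alpha\|_{L^2(s,\infty)} .
\]
The right side tends to zero and $\Pi\to P^\perp$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alb} G. Alberti. On the structure of singular sets of convex functions. \emph{Calc. Var. Partial Differential Equations}, 2:17--27, 1994.
\bibitem{AAC} G. Alberti, L. Ambrosio, and P. Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.}, 76:421--435, 1992.
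\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{AT} J. Azzam and X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part II. \emph{Geom. Funct. Anal.}, 25:1371--1412, 2015.
\bibitem{Bre} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.
\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.
\bibitem{CHL} Y.-H. Chen, A. Halder, and H. Liu. Neural Schr\"odinger bridge via Yasue action with applications to generative modeling. arXiv:2611.28623, 2026.
\bibitem{C1} R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
\bibitem{C2} R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846, 2026.
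\bibitem{Dai} Y. Dai, Y. Gao, J. Huang, Y. Jiao, L. Kang, and J. Liu. Lipschitz transport maps via the F\"ollmer flow. arXiv:2309.03490, 2023.
\bibitem{DS} G. David and S. Semmes. Singular integrals and rectifiable sets in $\R^n$: Au-del\`a des graphes lipschitziens. \emph{Ast\'erisque}, 193, 1991.
\bibitem{ENV} N. Edelen, A. Naber, and D. Valtorta. Effective Reifenberg theorems in Hilbert and Banach spaces. \emph{Math. Ann.}, 374:1139--1218, 2019. See also: Quantitative Reifenberg theorem for measures, arXiv:1612.08052.
\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.
\bibitem{Gig} N. Gigli. On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. \emph{Methods Appl. Anal.}, 18:127--158, 2011.
\bibitem{Ham} R. S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.}, 1:113--126, 1993.
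\bibitem{IS} M. Iske and C.-B. Sch\"onlieb. Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective. arXiv:2605.06172, 2026.
\bibitem{JLZ} Y. Jing, L. Li, and J. Zhang. Solving Schr\"odinger bridge problem via continuous normalizing flow. arXiv:2503.17829, 2025.
\bibitem{Jon} P. W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102:1--15, 1990.
\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354:827--862, 2012.
\bibitem{Leo} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34:1533--1574, 2014.
\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{NV} A. Naber and D. Valtorta. Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic maps. \emph{Ann. of Math.}, 185:131--227, 2017.
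\bibitem{Nag} M. Nagumo. Eine hinreichende Bedingung f\"ur die Unit\"at der L\"osung von Differentialgleichungen erster Ordnung. \emph{Japan. J. Math.}, 3:107--112, 1926.
\bibitem{Nel} E. Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
\bibitem{Nutz} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem{Sta} J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Sch\"onlieb. Diffusion models encode the intrinsic dimension of data manifolds. In \emph{ICML}, 2024.
\bibitem{Tol} X. Tolsa. Characterization of $n$-rectifiability in terms of Jones' square function: Part I. \emph{Calc. Var. Partial Differential Equations}, 54:3643--3665, 2015.
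\bibitem{Tong} A. Tong et al. Simulation-free Schr\"odinger bridges via score and flow matching. arXiv:2307.03672, 2023.
\bibitem{Wan} Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. In \emph{ICML}, 2025.
\end{thebibliography}

\end{document}
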